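# Social Distancing Games with Equity Constraints: How Many Actions Can an Equilibrium Use?

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the social distancing game of Kordonis, Lagos and Papavassilopoulos, in which a continuum of players choose constant activity levels during an SIR epidemic and share a bound on the variance of their costs. Those authors showed that a non-singular Generalized Nash Equilibrium (GNE) can be verified using two-point deviations, but the equilibrium itself remained an arbitrary family of measures. We prove that, for any finite number of types, every GNE is finitely supported. If the types have a common removal rate, each type uses at most three actions, and three is attained. The bound drops to two if, in addition, the basic reproduction number is at most 49 and a marginal increase in exposure does not reduce the variance. This covers the constrained example of the original study. With unequal removal rates there is no bound valid for all parameters: for every $k$ there is a game with two types and a GNE in which one type uses at least $k$ actions.

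## 1. Introduction

Voluntary social distancing is often modeled as a game in which each person weighs the benefit of contacts against the risk of infection [2, 3]. Kordonis, Lagos and Papavassilopoulos [1] added inequality aversion to such a game, through a shared bound on the variance of the costs. They defined a GNE for this non-convex constraint by considering deviations of small groups of players. Their main result [1, Proposition 3 and Corollary 4] states that, away from stationary points of the variance, it suffices to test deviations supported on at most two actions.

That result restricts the deviations, but not the equilibria. Without the constraint, the cost of a player is concave in her action, so only the two extreme actions are used. With the constraint this argument fails, and the candidates for equilibrium form an infinite-dimensional set. When the constraint is active, the computations in [1] examine only profiles in which each type uses a single action.

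Non-atomic games with convex shared constraints are studied in [4, 5]. Existence results for certain non-convex constraints are given in [6] for dynamic traffic and in [7] for finitely many players. To our knowledge, no bound on the support of the equilibria of the variance constrained game was known.

In this work we determine how many actions a type can use in a GNE.

* The number is always finite. With a common removal rate it is at most three, whatever the other parameters and the number of types (Theorem 1). The search for all GNE is then a finite-dimensional problem.
* With a common removal rate, it is at most two under a sign condition on the variance and a mild bound on the reproduction number (Theorem 2).
* The bound three is attained. With unequal removal rates, the number is unbounded over the class of games with two types (Theorem 3).

The upper bounds include the singular equilibria, which the characterization in [1] excludes.

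Several of our tools are standard. The multiplier rule in Section 3 is a separation argument of the kind used for shared constraints [8] and side-constrained traffic equilibria [9]. Bounding a support through analyticity and zero counting goes back to Karlin [10] in zero-sum games, and appears in information theory in the work of Smith [11] and of Dytso et al. [12]. The reduction of a heterogeneous SIR model to one scalar equation is also known [13, 14]. The steps specific to this paper are a third-order differential operator that removes the unknown multipliers and leaves a Laplace transform with few sign changes, and the construction of equilibria with many actions.

Section 2 recalls the model, and Section 3 gives the multiplier rule. Section 4 contains the main results. Section 5 applies them to the constrained example of [1]. The longer proofs are in the Appendix.

## 2. Mathematical Model

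We use the model of [1], with $N$ types in place of two. Type $j$ has mass $n_j>0$, where $\sum_j n_j=1$. It has removal rate $\alpha_j>0$ (recovery or death) and infection cost $G_j>0$. Each player chooses an action $u\in U=[u_m,u_M]$, with $0\le u_m<u_M$, and keeps it on a finite time interval $[0,T]$.

A *profile* is a family $\mu=(\mu_1,\dots,\mu_N)$ of non-negative Borel measures on $U$ with masses $n_1,\dots,n_N$. We write $\bar\mu_j=\mu_j/n_j$ and $\bar u_j=\int u\,d\bar\mu_j$, and denote the Dirac measure at $u$ by $\mathbf d_u$. Type $j$ *uses $k$ actions* if $\operatorname{supp}\mu_j$ has $k$ points. Sets of measures carry the weak topology.

Let $r>0$, $0<I_0<1$ and $S_0=1-I_0$. The probabilities of being susceptible and infected satisfy
$$
\dot S_{ju}=-ruS_{ju}I^f,\qquad \dot I_{ju}=ruS_{ju}I^f-\alpha_jI_{ju},\qquad I^f=\sum_j\int uI_{ju}\,\mu_j(du),
$$
with $S_{ju}(0)=S_0$ and $I_{ju}(0)=I_0$. Define
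$$
y_j(t)=r\int_0^t\!\!\int uI_{ju}(s)\,\mu_j(du)\,ds,\qquad y=\sum_jy_j,\qquad F=y(T).
$$
Then $S_{ju}=S_0e^{-uy}$ and $I_{ju}(t)=1-S_{ju}(t)-\alpha_j\int_0^tI_{ju}(s)\,ds$. Hence the epidemic is determined by
$$
\dot y_j=\Psi_j(y)-\alpha_jy_j,\quad y_j(0)=0,\qquad \Psi_j(y)=r\int u\,(1-S_0e^{-uy})\,\mu_j(du). \tag{1}
$$
Since $I_{ju}(t)\ge I_0e^{-\alpha_jt}$, we have $\dot y_j\ge0$. Moreover, $\dot y>0$ and $F>0$ unless every $\mu_j$ is concentrated at $0$.

The cost of a player of type $j$ who plays $u$ is
$$
J_j(u)=G_j-g_je^{-uF}-\sigma_ju,\qquad g_j=G_jS_0,\qquad \sigma_j=\sum_ks_{jk}\bar u_k, \tag{2}
$$
where the constants $s_{jk}\ge0$ measure the benefit of contacts. We suppress the dependence on $\mu$.

If $\alpha_j=\alpha$ for all $j$, we say that there is a *common removal rate*. All the numerical examples of [1] are of this kind. Summing (1) then gives
$$
\dot y=\Phi(y),\qquad \Phi(y)=\sum_j\Psi_j(y)-\alpha y. \tag{3}
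$$
The function $\Phi$ is concave. If $F>0$, it is positive on $[0,F]$ and $T=\int_0^Fdy/\Phi(y)$.

**Remark 1.** In [1], $u_M\le1$. This is only a choice of units: dividing all actions by $c>0$ and multiplying $r$ and all $s_{jk}$ by $c^2$ preserves the infection probabilities and the costs.

## 3. The Variance Constrained Game

Let $\bar J_j=\int J_j\,d\bar\mu_j$ and $\bar J=\sum_jn_j\bar J_j$. The variance of the costs is
$$
V(\mu)=\sum_j\int(J_j-\bar J)^2\,d\mu_j .
$$
A *deviation* of type $j$ is a measure $\delta\mu_j=\bar\mu_j'-\bar\mu_j$, where $\bar\mu'_j$ is a probability measure on $U$. Put $\mathcal K^j\delta\mu_j=\int J_j\,d(\delta\mu_j)$. Let $\mathcal L^j\delta\mu_j$ be the derivative of $V$ at $\varepsilon=0$ when $\mu_j$ is replaced by $\mu_j+\varepsilon\,\delta\mu_j$.

**Definition 1** ([1, Definitions 1 and 2]). A profile is a *GNE* with constraint $V\le C$ if one of the following holds:

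(i) $V<C$, and $\mathcal K^j\delta\mu_j\ge0$ for every type and every deviation;

(ii) $V=C$, and $\mathcal K^j\delta\mu_j<0$ implies $\mathcal L^j\delta\mu_j>0$, for every type and every deviation.

A GNE is *non-singular* if each type has a deviation with $\mathcal L^j\delta\mu_j<0$.

By [1, Lemma 1], $\mathcal L^j$ is given by integration against a continuous function. We need the form of that function.

**Lemma 1.** Let $\mu$ be a profile.

(i) We have $\mathcal L^j\delta\mu_j=\int L_j\,d(\delta\mu_j)$, where
$$
L_j(u)=(J_j(u)-\bar J)^2+Af_j(u)+B_ju, \tag{4}
$$
$$
A=2\sum_k\int(J_k-\bar J)\,g_kue^{-uF}d\mu_k,\qquad B_j=-\frac2{n_j}\sum_ks_{kj}\int(J_k-\bar J)\,u\,d\mu_k . \tag{5}
$$
The function $f_j$ represents the derivative of $F$ with respect to $\mu_j$. It is given by
$$
f_j(u)=r\int_0^Tp_j(t)\,u\,(1-S_0e^{-uy(t)})\,dt,\qquad \dot p_k=\alpha_kp_k-\sum_l\Psi_l'(y)p_l,\quad p_k(T)=1. \tag{6}
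$$

(ii) The function $L_j$ is entire in $u$. Both $F$ and $L_j$ depend continuously on $(\mu,\alpha_1,\dots,\alpha_N)$, the latter in the sense of locally uniform convergence on $\mathbb C$.

(iii) Suppose that there is a common removal rate and $F>0$. Then $\nu(y)=rS_0\Phi(F)/\Phi(y)^2$ is convex on $[0,F]$, and for some constant $c$,
$$
f_j(u)=cu-\nu(0)+\nu(F)e^{-uF}-\int_0^F\nu'(y)e^{-uy}\,dy. \tag{7}
$$

*Proof:* See Appendix A. □

The number $A$ is the derivative of the variance with respect to the exposure $F$, with the distributions of actions held fixed. Thus $A\ge0$ means that, to first order, a larger epidemic does not reduce inequality.

For $0\le\lambda<\infty$, let $U_j(\lambda)$ be the set of minimizers of $J_j+\lambda L_j$ on $U$. Let $U_j(\infty)$ be the set of minimizers of $J_j$ among the minimizers of $L_j$ on $U$.

**Proposition 1.** A profile with $V\le C$ is a GNE if and only if there are $\lambda_1,\dots,\lambda_N\in[0,\infty]$, all equal to zero if $V<C$, such that
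$$
\operatorname{supp}\mu_j\subset U_j(\lambda_j),\qquad j=1,\dots,N. \tag{8}
$$

*Proof:* The case $V<C$ is immediate, so let $V=C$ and fix $j$.

Assume (8). If $\lambda_j<\infty$, then $\mathcal K^j\delta\mu_j+\lambda_j\mathcal L^j\delta\mu_j\ge0$ for every deviation, which gives Definition 1(ii). If $\lambda_j=\infty$, then $\mathcal L^j\delta\mu_j\ge0$. Equality forces $\bar\mu'_j$ to be concentrated on the minimizers of $L_j$, and then $\mathcal K^j\delta\mu_j\ge0$.

Conversely, let $\mu$ be a GNE. The pairs $(\mathcal K^j\delta\mu_j,\mathcal L^j\delta\mu_j)$ form a convex subset of $\mathbb R^2$ that misses the open negative quadrant. By separation, there are $a,b\ge0$, not both zero, with $a\mathcal K^j+b\mathcal L^j\ge0$ on all deviations. So $\mu_j$ is supported on the minimizers of $aJ_j+bL_j$. If $a>0$, take $\lambda_j=b/a$.

If $a=0$, every minimizer $u$ of $L_j$ satisfies $\mathcal L^j(\mathbf d_u-\bar\mu_j)=0$. Definition 1 then gives $J_j(u)\ge\bar J_j$. Since $\mu_j$ is supported on such points, $J_j=\bar J_j$ on its support, and (8) holds with $\lambda_j=\infty$. □

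## 4. The Support of the Equilibria

### 4.1 Upper Bounds

**Theorem 1.** Consider the game with any finite number of types.

(i) In every GNE, each type uses finitely many actions. If $u_m>0$, their number has a bound that depends on the parameters of the model, but not on $C$ or on the equilibrium.

(ii) If there is a common removal rate, then in every GNE each type uses at most three actions.

(iii) Let $u_m>0$ and $\alpha>0$, and fix all the parameters except $C$ and the removal rates. There is an $\varepsilon>0$ such that the conclusion of (ii) holds whenever $\max_j|\alpha_j-\alpha|<\varepsilon$.

*Proof:* See Appendix B. □

**Corollary 1.** Suppose that there is a common removal rate. The GNE are exactly the profiles of the form $\mu_j=\sum_{i=1}^3m_{ji}\mathbf d_{u_{ji}}$, with $m_{ji}\ge0$, that satisfy $V\le C$ and the condition of Proposition 1.

Each type thus contributes at most six unknowns: three actions, two weights and one multiplier. By (3) and (7), all the quantities in (8) are determined by one-dimensional integrals.

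**Theorem 2.** Suppose that there is a common removal rate $\alpha$. In every GNE with $A\ge0$ and $u_MF\le49$, each type uses at most two actions. The condition $u_MF\le49$ holds for every profile if $ru_M^2/\alpha\le49$.

*Proof:* See Appendix C. □

The number $ru_M^2/\alpha$ is the basic reproduction number when everybody plays $u_M$. We do not claim that the constant 49 is optimal.

### 4.2 Lower Bounds

To construct equilibria with many actions, we first solve an optimization problem that involves only the epidemic, and choose the costs afterwards.

Let $N=2$ and $0<u_m<1<u_M$. Fix $r,I_0,n_1,n_2,\alpha_1,\alpha_2$ and $\mu_2=n_2\mathbf d_1$, together with numbers $F>0$ and $\beta\ge0$. For a measure $\mu_1$ of mass $n_1$ on $U$, let $\tau(\mu_1)\in(0,\infty]$ be the time at which the function $y$ in (1) reaches the level $F$. Set
$$
\Pi(\mu_1)=\tau(\mu_1)+\beta\int u\,d\mu_1. \tag{9}
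$$

**Lemma 2.** Let $k\ge2$. Suppose that $\Pi$ is finite somewhere and that every minimizer of $\Pi$ has at least $k$ points in its support. Then there are $T>0$, $G_2>G_1>0$, $s_{jl}\ge0$ and $C$ such that the game has a non-singular GNE in which type 1 uses at least $k$ actions.

*Proof:* See Appendix D. □

**Theorem 3.** Consider games with two types, $G_2>G_1$ and $0<u_m<u_M\le1$.

(i) There is such a game with $\alpha_1=\alpha_2$, and a value of $C$, for which type 1 uses exactly three actions in some non-singular GNE.

(ii) For every $k$ there is such a game with $\alpha_1\ne\alpha_2$, and a value of $C$, for which type 1 uses at least $k$ actions in some non-singular GNE.

*Proof:* See Appendix E. □

So the bound in Theorem 1(ii) is optimal, and its hypothesis cannot be removed.

**Remark 2.** In the games built for Theorem 3, the vulnerable players (type 2) value contacts so highly that their mean cost is the lower one, and $A<0$. The parameters in part (ii), including $\alpha_2/\alpha_1$, depend on $k$.

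## 5. An Example

We apply Theorem 2 to the constrained game computed in [1, Example 3]. Its parameters are $T=100$, $r=5/16$, $\alpha_1=\alpha_2=1/8$, $I_0=0.01$, $(n_1,n_2)=(0.8,0.2)$, $(G_1,G_2)=(8,80)$, $s_{j1}=2$, $s_{j2}=0.5$ and $U=[0.5,0.8]$.

**Corollary 2.** For these parameters and every $C$, each type uses at most two actions in every GNE.

*Proof:* Since $ru_M^2/\alpha=1.6$, it suffices to show that $A>0$ for every profile. From $I^f(t)\ge u_mI_0e^{-\alpha t}$ and $\Phi(F)>0$ we get $0.012<F<2$.

Let $P(u)=1-S_0e^{-uF}$ and $p=P(0.5)$, so that $p>0.015$. The function $P$ is increasing and concave with $P(0)>0$. Therefore $p\le P\le1.6p$ on $U$. Also $\sigma_1=\sigma_2\le2$, so the oscillation of $\sigma_ju$ on $U$ is at most $0.6\le40p$. Each $J_j=G_jP-\sigma_ju$ is a difference of two increasing functions, and hence
$$
\operatorname{osc}J_1\le40p,\qquad \operatorname{osc}J_2\le48p,\qquad \bar J_2-\bar J_1\ge(80-12.8-40)p=27.2p .
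$$

Let $W(u)=S_0ue^{-uF}$ and $w_0=\min_UW$. Since $|(\log W)'|=|1/u-F|\le1/u$ on $U$, we have $W\le1.6w_0$ there. Thus $\operatorname{osc}(G_jW)\le0.6G_jw_0$, and the mean of $G_2W$ under $\bar\mu_2$ exceeds the mean of $G_1W$ under $\bar\mu_1$ by at least $67.2w_0$.

By (5), $A/2$ is the covariance of $J_j(u)$ and $G_jW(u)$ in the whole population. Split it into the covariance between types and the covariances within types. The inequality $|\operatorname{Cov}(X,Y)|\le\frac14\operatorname{osc}X\operatorname{osc}Y$ gives
$$
\frac A2\ge pw_0\Big(0.16\cdot27.2\cdot67.2-0.8\cdot\frac{40\cdot4.8}4-0.2\cdot\frac{48\cdot48}4\Big)>138\,pw_0>0.\qquad\square
$$

Extending the search of [1] from single actions to two-point mixtures therefore covers all the equilibria of this example.

## 6. Conclusion

Every GNE of the variance constrained social distancing game is finitely supported. With a common removal rate, the largest possible number of actions per type is exactly three. In that case it is at most two when $A\ge0$ and $ru_M^2/\alpha\le49$. With unequal rates, no bound holds uniformly in the parameters, even for two types.

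We have not addressed whether a GNE exists for every feasible $C$. It also remains open whether the condition $A\ge0$ gives a uniform bound for unequal removal rates.

## Appendix A. Proof of Lemma 1

(i) Replace $\mu_j$ by $\mu_j+\varepsilon\,\delta\mu_j$. The right-hand side of (1) is smooth in the state and in $\varepsilon$. So the derivatives $\xi_k=\partial y_k/\partial\varepsilon$ at $\varepsilon=0$ exist and satisfy
$$
\dot\xi_k=\Psi_k'(y)\sum_l\xi_l-\alpha_k\xi_k+\mathbb 1_{\{k=j\}}\,\delta\Psi_j(y),\qquad \xi_k(0)=0,
$$
where $\delta\Psi_j(y)=r\int u(1-S_0e^{-uy})\,\delta\mu_j(du)$. The equation for $p_k$ in (6) gives $\frac d{dt}\sum_kp_k\xi_k=p_j\,\delta\Psi_j(y)$. Integrating over $[0,T]$, the derivative of $F$ is $\sum_k\xi_k(T)=\int f_j\,d(\delta\mu_j)$.

By (2), the derivative of $J_k(u)$ is
$$
DJ_k(u)=g_kue^{-uF}\int f_j\,d(\delta\mu_j)-\frac{s_{kj}u}{n_j}\int u'\,\delta\mu_j(du').
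$$
The derivative of $\bar J$ does not contribute to that of $V$, because $\sum_k\int(J_k-\bar J)\,d\mu_k=0$. Hence
$$
\mathcal L^j\delta\mu_j=\int(J_j-\bar J)^2\,d(\delta\mu_j)+2\sum_k\int(J_k-\bar J)\,DJ_k\,d\mu_k,
$$
which is (4)–(5).

(ii) Formulas (2), (4) and (6) define entire functions of $u$. Weak convergence of profiles implies locally uniform convergence of $\Psi_k$ and $\Psi_k'$. By continuous dependence for differential equations, $y$ and $p_k$ converge uniformly on $[0,T]$ when the profiles and the removal rates converge. The claim follows from (4)–(6).

(iii) Here the $p_k$ coincide and solve $\dot p=-\Phi'(y)p$. Thus $p\,\Phi(y)$ is constant in time, and $p=\Phi(F)/\Phi(y)$. Substituting $dt=dy/\Phi(y)$ in (6) gives
$$
f_j(u)=cu-u\int_0^F\nu(y)e^{-uy}dy,
$$
and integration by parts gives (7). Finally, $\Phi$ is positive and concave on $[0,F]$, while $x\mapsto x^{-2}$ is convex and decreasing for $x>0$. So $\nu$ is convex. □

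## Appendix B. Proof of Theorem 1

If $F=0$, everybody plays $0$. Assume from now on that $F>0$. If $\lambda_j=0$ in Proposition 1, the strict concavity of $J_j$ gives $\operatorname{supp}\mu_j\subset\{u_m,u_M\}$. Otherwise $\mu_j$ is supported on the minimizers over $U$ of
$$
H_j=L_j+\lambda_j^{-1}J_j,\qquad\text{with }\infty^{-1}=0.
$$

Consider the operator $\mathcal Eh=h'''+Fh''$. We have
$$
\mathcal E1=\mathcal Eu=0,\qquad\mathcal Eu^2=2F,\qquad\mathcal Ee^{-uy}=y^2(F-y)e^{-uy},\qquad\mathcal E(ue^{-uF})=F^2e^{-uF}.
$$
In particular $\mathcal EJ_j=0$, so $E_j:=\mathcal EH_j=\mathcal EL_j$ does not depend on the multiplier. Expanding the square in (4), we get
$$
E_j=q_j+A\,\mathcal Ef_j,\qquad q_j(u)=2F\sigma_j^2+2g_j\sigma_jF^2e^{-uF}-4g_j^2F^3e^{-2uF}. \tag{10}
$$
Since $0\le y(t)\le F$ on $[0,T]$, formula (6) gives $\mathcal Ef_j(u)=O(|u|e^{|u|F})$ as $u\to-\infty$. The last term of $q_j$ therefore dominates, and
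$$
E_j(u)\to-\infty\quad\text{as }u\to-\infty. \tag{11}
$$
Thus $E_j$ is a non-zero entire function, and $H_j$ is not constant on any interval.

**Lemma 3.** If $H_j$ has $k\ge3$ distinct minimizers on $U$, there are $2k-4$ points of $U$ at which $E_j$ has, from left to right, the strict signs $+,-,\dots,+,-$.

*Proof:* Let $u_1<\dots<u_k$ be minimizers. If $H_j$ were convex on $[u_i,u_{i+1}]$, it would be constant there. So $H_j''(a_i)<0$ for some $a_i\in(u_i,u_{i+1})$. For $1<i<k$, the point $u_i$ is interior to $U$, and $H_j''(u_i)\ge0$. Apply the mean value theorem to $e^{uF}H_j''$, whose derivative is $e^{uF}E_j$, on $[a_{i-1},u_i]$ and on $[u_i,a_i]$. □

The next lemma is the classical Descartes–Laguerre rule of signs (see [15, Part V]). We include a proof of the version we use.

**Lemma 4.** Let $\Delta_0,\dots,\Delta_n$ be disjoint bounded intervals, possibly single points, listed from left to right. Let $\omega\ne0$ be a finite signed measure concentrated on their union, which is non-negative or non-positive on each $\Delta_i$. Then $\hat\omega(u)=\int e^{-uy}\omega(dy)$ has at most $n$ real zeros, counted with multiplicity.

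*Proof:* We use induction on $n$, the case $n=0$ being clear. By dropping or merging intervals, we may assume that $\omega$ is non-zero on $\Delta_0$ and on $\Delta_1$, with opposite signs. Choose $\theta\in[\sup\Delta_0,\inf\Delta_1]$. The measure $(\theta-y)\,\omega(dy)$ is non-zero and has one sign on the convex hull of $\Delta_0\cup\Delta_1$. Its transform $e^{-\theta u}(e^{\theta u}\hat\omega)'$ therefore has at most $n-1$ real zeros. Rolle's theorem completes the induction. □

**Proof of (i).** A non-constant entire function takes its minimum over $U$ at finitely many points. This proves the first claim.

Let $u_m>0$, so that $F>0$ for every profile. If there were no uniform bound, Lemma 3 would give a type $j$ and a sequence of profiles along which the number of zeros of $E_j$ in $U$ tends to infinity. Pass to a weakly convergent subsequence. By Lemma 1(ii), the functions $E_j$ converge locally uniformly on $\mathbb C$ to the function $E_j$ of the limit profile, which is non-zero by (11). This contradicts Hurwitz's theorem.

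**Proof of (ii).** By (7) and (10),
$$
E_j(u)=q_j(u)-A\int_0^Fy^2(F-y)\,\nu'(y)\,e^{-uy}dy. \tag{12}
$$
Hence $E_j=\hat\omega$ for
$$
\omega=2F\sigma_j^2\,\mathbf d_0-Ay^2(F-y)\nu'(y)\mathbb 1_{(0,F)}(y)\,dy+2g_j\sigma_jF^2\,\mathbf d_F-4g_j^2F^3\,\mathbf d_{2F}.
$$
Since $\nu$ is convex, there is a $y_0\in[0,F]$ with $\nu'\le0$ on $(0,y_0)$ and $\nu'\ge0$ on $(y_0,F)$. The weak signs of $\omega$ are as follows.

| | $\{0\}$ | $(0,y_0)$ | $(y_0,F)$ | $\{F\}$ | $\{2F\}$ |
|---|---|---|---|---|---|
| $A\ge0$ | $+$ | $+$ | $-$ | $+$ | $-$ |
| $A<0$ | $+$ | $-$ | $+$ | $+$ | $-$ |

In both cases two neighboring sets can be merged. By Lemma 4, $E_j$ has at most three real zeros, counted with multiplicity. This holds for every profile with $F>0$.

If $H_j$ had four minimizers on $U$, then (11) and Lemma 3 would give five real points at which $E_j$ has the signs $-,+,-,+,-$. So $E_j$ would have four zeros, a contradiction.

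**Proof of (iii).** Suppose the claim is false. Then there are removal rates tending to $(\alpha,\dots,\alpha)$, and corresponding GNE $\mu^{(n)}$ in which a fixed type $j$ uses at least four actions. We may assume that $\mu^{(n)}\to\mu$. By Lemma 1(ii), the functions $E_j^{(n)}$ converge locally uniformly to the function $E_j$ associated with $\mu$ and the common rate $\alpha$.

By (11), choose $u_0<u_m$ with $E_j(u_0)<0$. For large $n$ we have $E_j^{(n)}(u_0)<0$, so by Lemma 3 the function $E_j^{(n)}$ has at least four zeros in $[u_0,u_M]$. By Hurwitz's theorem, $E_j$ has at least four zeros in this interval, counted with multiplicity. This contradicts the proof of (ii). □

## Appendix C. Proof of Theorem 2

We may assume $F>0$. Since $0<\Phi(F)\le ru_M-\alpha F$, we have $u_MF<ru_M^2/\alpha$. This proves the last statement of the theorem.

Let $A\ge0$ and $u_MF\le49$. We will find a $\theta$ with $E_j'+\theta E_j>0$ on $U$. Then $e^{\theta u}E_j$ is increasing on $U$, so $E_j$ cannot pass from a positive to a negative value there. Lemma 3 then excludes three minimizers.

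With $y_0$ as in Appendix B, put $\theta=\max\{y_0,F/17\}$ and $\vartheta=\theta/F\in[1/17,1]$. By (12),
$$
E_j'+\theta E_j=(q_j'+\theta q_j)+A\,R,\qquad R(u)=\int_0^F(y-\theta)\,y^2(F-y)\,\nu'(y)\,e^{-uy}dy.
$$

*Claim 1:* $q_j'+\theta q_j>0$. With $x=g_jFe^{-uF}>0$, we have $q_j=2F(\sigma_j^2+\sigma_jx-2x^2)$, and so
$$
q_j'+\theta q_j=2F^2\big[\vartheta\sigma_j^2-(1-\vartheta)\sigma_jx+(4-2\vartheta)x^2\big].
$$
The discriminant of this quadratic form is $9\vartheta^2-18\vartheta+1$. It is convex in $\vartheta$, and equals $-8/289$ at $\vartheta=1/17$ and $-8$ at $\vartheta=1$. The form is therefore positive definite.

*Claim 2:* $R\ge0$ on $U$. If $\theta=y_0$, the integrand is non-negative. Otherwise $\vartheta=1/17$ and $\nu'(\theta)\ge0$. Since $\nu'$ is non-decreasing, $(y-\theta)\nu'(y)\ge(y-\theta)\nu'(\theta)$. With $z=uF\le49$, this gives
$$
R(u)\ge\nu'(\theta)F^5\int_0^1(t-\vartheta)\,t^2(1-t)\,e^{-zt}dt.
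$$
For every $t$ we have $(t-\vartheta)e^{-z(t-\vartheta)}\ge(t-\vartheta)e^{-49(t-\vartheta)}$. It is thus enough to show that the last integral is positive for $z=49$. Its integrand is negative for $t>1$, so the integral is at least
$$
\int_0^\infty\Big(t-\frac1{17}\Big)t^2(1-t)e^{-zt}dt=\frac{2\,(54z-z^2-204)}{17z^5}.
$$
At $z=49$ this equals $82/(17\cdot49^5)>0$. □

## Appendix D. Proof of Lemma 2

**Step 1: a perturbed problem.** The function $y$ is strictly increasing in $t$, and $y(t)$ is continuous in $\mu_1$. So $\tau$ and $\Pi$ are continuous with values in $(0,\infty]$. The measures of mass $n_1$ with fewer than $k$ support points form a compact set containing no minimizer of $\Pi$. We can therefore fix $\varepsilon>0$ such that $\Pi>\min\Pi+\varepsilon$ on this set and $\varepsilon ru_M<2$.

For $M\ge2$, let
$$
\phi(u)=\varepsilon\Big(-e^{-uF}+\frac{e^{-2uF}}{2M}\Big)\in[-\varepsilon,0],
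$$
and let $\mu_1$ minimize $\Pi(\mu_1)+\int\phi\,d\mu_1$. Then $\Pi(\mu_1)\le\min\Pi+\varepsilon$, so $\mu_1$ has at least $k$ support points.

Set $T=\tau(\mu_1)$, so that $y(T)=F$, and put $\gamma=\dot y(T)$. We have
$$
T\le\min\Pi+\varepsilon,\qquad rn_2I_0e^{-\alpha_2T}\le\gamma\le ru_M .
$$
Below, $O(\cdot)$ refers to $M\to\infty$ with $\varepsilon$ fixed, uniformly in $u\in U$. Although $\mu_1$ and $T$ depend on $M$, these bounds and (6) show that $1/\gamma$, $f_2'$ and $f_2''$ are $O(1)$.

By Lemma 1 and the implicit function theorem, the derivative of $\tau$ in a direction $\delta\mu_1$ is $-\gamma^{-1}\int f_1\,d(\delta\mu_1)$. The optimality of $\mu_1$ therefore gives
$$
\operatorname{supp}\mu_1\subset\operatorname*{arg\,min}_{u\in U}\big(\phi(u)-f_1(u)/\gamma+\beta u\big). \tag{13}
$$

**Step 2: the costs.** Let $\bar e=\int e^{-uF}d\bar\mu_1\in(0,1)$. Set
$$
g_1=1,\qquad s_{11}=s_{12}=0,\qquad s_{21}=\frac{2\beta}\varepsilon,
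$$
$$
g_2=\frac{e^F}{n_1}\left[\frac2{\varepsilon\gamma}+\int\Big(1+\frac{2(\bar e-e^{-uF})}M\Big)ue^{-uF}d\mu_1\right],
$$
and $G_j=g_j/S_0$. The integrand is positive and $\varepsilon\gamma<2$, so $G_2>G_1$. Also $g_2=O(1)$.

Define $s_{22}$ by the equation $J_2(1)=\bar J_1-M/(2n_2)$. Then $s_{22}=M/(2n_2)+O(1)$, which is positive for large $M$. Finally, set $C=V(\mu_1,\mu_2)$.

With these choices $\bar J=\bar J_1-M/2$, so that
$$
J_1(u)-\bar J=\frac M2+\bar e-e^{-uF},\qquad J_2(1)-\bar J=-\frac{n_1M}{2n_2}.
$$
Substituting in (5), we obtain
$$
A=-\frac{2M}{\varepsilon\gamma},\qquad B_1=\frac{2M\beta}\varepsilon,\qquad B_2=\frac{n_1Ms_{22}}{n_2}.
$$

**Step 3: type 1.** Let $\lambda_1^{-1}=M-2\bar e>0$. Up to additive constants, $L_1+\lambda_1^{-1}J_1$ equals $(M-e^{-uF})^2+Af_1+B_1u$, and hence equals
$$
\frac{2M}\varepsilon\big(\phi(u)-f_1(u)/\gamma+\beta u\big).
$$
By (13), condition (8) holds for $j=1$.

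**Step 4: type 2.** On $U$ we have $J_2'=-M/(2n_2)+O(1)$, $J_2''=O(1)$ and $J_2-\bar J=O(M)$. Thus
$$
L_2'(1)=2(J_2(1)-\bar J)J_2'(1)+Af_2'(1)+B_2=\frac{n_1M^2}{n_2^2}+O(M).
$$
For large $M$, the number $\lambda_2^{-1}=-L_2'(1)/J_2'(1)$ is positive and $O(M)$. The function $H_2=L_2+\lambda_2^{-1}J_2$ satisfies $H_2'(1)=0$, and on $U$,
$$
H_2''=2(J_2')^2+O(M)=\frac{M^2}{2n_2^2}+O(M)>0 .
$$
So $u=1$ minimizes $H_2$, and (8) holds for $j=2$. By Proposition 1, $(\mu_1,\mu_2)$ is a GNE.

**Step 5: non-singularity.** The function $L_1+\lambda_1^{-1}J_1$ is constant on $\operatorname{supp}\mu_1$, which has at least two points, and $J_1$ is strictly increasing. So $L_1$ is not constant on that support. Also, $L_2'(1)>0$ and $1>u_m$. Hence each type has an action $u$ with $\mathcal L^j(\mathbf d_u-\bar\mu_j)<0$. □

## Appendix E. Proof of Theorem 3

In each part we verify the hypothesis of Lemma 2. Remark 1 then restores $u_M\le1$.

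### E.1 Three Actions with a Common Removal Rate

Take $\alpha_1=\alpha_2=1$, $r=4$ and $I_0=1/2$. In the absence of type 1, the function in (3) is $\Phi_0(y)=4-2e^{-y}-y$. It is concave, satisfies $\Phi_0(0)=2$ and $\Phi_0'(0)=1$, and has one positive zero $y_\infty$. For $0<F<y_\infty$, let
$$
h_0(u)=u\int_0^F\frac{e^{-uy}}{\Phi_0(y)^2}\,dy.
$$
Since $h_0(1)\to\infty$ as $F\uparrow y_\infty$, we can fix $F$ with $h_0(1)>1/4$. Integration by parts gives $h_0(u)=\frac14-\frac1{4u}+O(u^{-2})$ as $u\to\infty$. Hence there are $1<b_0<b_1$ with $h_0(b_0)<\min\{h_0(1),h_0(b_1)\}$.

Choose $\eta>0$ small and then $b_2>b_1$ large, so that $\ell(u)=h_0(u)-\eta u$ satisfies
$$
\ell>0\ \text{on }[1,b_1],\qquad \ell(b_0)<\min\{\ell(1),\ell(b_1)\},\qquad \ell(b_2)<0. \tag{14}
$$

For $z\in Q=[0,1]\times[1,b_1]\times[b_1,b_2]$, let $\mu_1^z=\frac{n_1}3\sum_{i=1}^3\mathbf d_{z_i}$. Let $\Phi_z$ be the function in (3) for the profile $(\mu_1^z,(1-n_1)\mathbf d_1)$. As $n_1\to0$, $\Phi_z\to\Phi_0$ uniformly on $[0,F]$ and uniformly in $z$. Fix $n_1>0$ so small that, for all $z\in Q$, $\Phi_z$ is positive on $[0,F]$ and
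$$
\ell_z(u)=u\int_0^F\frac{e^{-uy}}{\Phi_z(y)^2}\,dy-\eta u
$$
satisfies (14). Put $\ell_z^*=\min_{[1,b_1]}\ell_z>0$.

*Claim:* $\ell_z-\ell_z^*$ has exactly three distinct real zeros, one in each of $(0,1)$, $(1,b_1)$ and $(b_1,b_2)$.

Such zeros exist by (14) and $\ell_z(0)=0$, and the middle one is a critical point of $\ell_z$. If there were a fourth zero, Rolle's theorem would give four distinct zeros of $\ell_z'$ and three of $\ell_z''$. However, integration by parts gives
$$
\ell_z''(u)=\int_0^Fy^2\,(\Phi_z^{-2})'(y)\,e^{-uy}dy-F^2\,\Phi_z(F)^{-2}e^{-uF}.
$$
Since $\Phi_z^{-2}$ is convex, this is the transform of a measure with weak signs $-,+,-$. By Lemma 4 it has at most two real zeros, which proves the claim.

The map sending $z$ to these three zeros maps the compact box $Q$ into itself and has a closed graph. It is therefore continuous, and by Brouwer's theorem it has a fixed point $z$. Set $U=[z_1,z_3]$, so that $0<u_m<1<u_M$. By the claim and (14), $\ell_z\ge\ell_z^*$ on $U$, with equality at $z_1,z_2,z_3$.

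Let $\beta=4\int_0^F\Phi_z^{-2}dy-2\eta$, which is positive because $\ell_z(1)>0$. Take any $\mu_1$ with $\tau(\mu_1)<\infty$, and let $\Phi$ be the corresponding function in (3). Then $\Phi>0$ on $[0,F]$ and $\tau(\mu_1)=\int_0^Fdy/\Phi$. The identity
$$
\frac1\Phi=\frac1{\Phi_z}-\frac{\Phi-\Phi_z}{\Phi_z^2}+\frac{(\Phi-\Phi_z)^2}{\Phi\,\Phi_z^2},
$$
together with $\Phi(y)-\Phi_z(y)=\int(4u-2ue^{-uy})\,d(\mu_1-\mu_1^z)$, gives
$$
\Pi(\mu_1)-\Pi(\mu_1^z)=2\int(\ell_z-\ell_z^*)\,d\mu_1+\int_0^F\frac{(\Phi-\Phi_z)^2}{\Phi\,\Phi_z^2}\,dy\ \ge0 .
$$
Equality forces $\Phi=\Phi_z$ on $[0,F]$. Differentiating, the measures $u^2\mu_1(du)$ and $u^2\mu_1^z(du)$ then have the same Laplace transform on an interval, so $\mu_1=\mu_1^z$.

Thus $\mu_1^z$ is the unique minimizer of $\Pi$. Lemma 2 gives a non-singular GNE in which type 1 uses at least three actions. By Theorem 1(ii) it uses exactly three. □

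### E.2 Arbitrarily Many Actions with Unequal Removal Rates

Fix $k\ge2$. We let type 2 be removed quickly and type 1 slowly. In the limit, minimizing $\Pi$ amounts to approximating $\sqrt{1-e^{-y}}$ by a sum of exponentials, which requires many terms.

Write $\sqrt{1-x}=1-\sum_{i\ge1}c_ix^i$. Here $c_i>0$ and $\sum_ic_i=1$. Let $m_*=\sum_i(c_i/i)\,\mathbf d_i$, and let $\kappa$ be its mass. For a measure $m$ of mass $\kappa$ on $[1/2,\infty)$ with finite first moment, put
$$
\psi_m(y)=\int u\,(1-e^{-uy})\,m(du).
$$
In particular $\psi_*(y):=\psi_{m_*}(y)=\sqrt{1-e^{-y}}$. Define
$$
D_F(m)=\int_0^F\frac{(\psi_m-\psi_*)^2}{\psi_m}\,dy .
$$

**Step 1: few atoms give a poor approximation.** Let $\rho$ be the infimum of $D_1(m)$ over such measures with fewer than $k$ support points. We show that $\rho>0$.

Otherwise there is a sequence of functions $\psi_m(y)=\sum_{i=1}^{k-1}a_i(1-e^{-u_iy})$, with $a_i\ge0$ and $u_i\ge1/2$, along which $D_1(m)\to0$. Since $D_1(m)\ge\int_0^1\psi_m\,dy-2$, the $a_i$ are bounded. Pass to a subsequence along which each $a_i$ converges and each $u_i$ converges in $[1/2,\infty]$.

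On $(0,1]$, the functions $\psi_m$ then converge pointwise to the restriction of an entire function $\psi$, because the terms with $u_i\to\infty$ become constants. The limit is positive there, since $\psi_m(y)\ge\frac\kappa2(1-e^{-y/2})$. By Fatou's lemma, $\psi=\psi_*$ on $(0,1]$. This is impossible, because $\psi_*'$ is unbounded near $0$.

**Step 2: the limit problem.** Fix $F\ge1$ with $\kappa e^{-F/2}<\rho/3$. For $b>1$, let $m_b$ be the image of $m_*$ under $u\mapsto\min\{u,b\}$. Then $\psi_{m_b}\uparrow\psi_*$ as $b\to\infty$, and $\psi_{m_b}\ge\kappa\psi_*^2$. So the integrand of $D_F(m_b)$ is at most $1/\kappa$ and tends to $0$ pointwise. Fix $b$ with $D_F(m_b)<\rho/3$, and let $U=[1/2,b]$.

For measures $m$ of mass $\kappa$ on $U$, set
$$
\Pi_0(m)=\int_0^F\frac{1-e^{-y}}{\psi_m(y)}\,dy+F\int u\,dm .
$$
Since $F\int u\,dm=\int_0^F\psi_m\,dy+\kappa-\int e^{-uF}dm$, we have
$$
\Pi_0(m)=D_F(m)-\int e^{-uF}dm+\kappa+2\int_0^F\psi_*\,dy .
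$$
As $D_F\ge D_1$, it follows that
$$
\Pi_0(m)>\Pi_0(m_b)+\rho/3\quad\text{whenever $m$ has fewer than $k$ support points.} \tag{15}
$$

**Step 3: approximation by an epidemic.** For $a>1$ and $I_0\in(0,1)$, choose
$$
\alpha_1=\frac1a,\qquad\alpha_2=a,\qquad r=a+\kappa,\qquad n_1=\frac\kappa r,\qquad n_2=\frac ar,\qquad\beta=rF .
$$
Write $m=r\mu_1$, which has mass $\kappa$. Then $\Pi=\tau+F\int u\,dm$. With $w(y)=1-S_0e^{-y}$, system (1) becomes
$$
\dot y_1=\Psi(y)-\frac{y_1}a,\qquad\dot y_2=a\,(w(y)-y_2),\qquad\Psi(y)=\int u\,w(uy)\,m(du).
$$
The function $w$ is increasing and concave with $w(0)>0$. So $w(y)/2\le w(uy)\le b\,w(y)$ for $u\in U$ and $y\ge0$, and
$$
\kappa/4\le\Psi/w\le\kappa b^2. \tag{16}
$$
All the limits below are uniform in $m$.

First let $a\to\infty$ with $I_0$ fixed. Put $\zeta=w(y)-y_2=\dot y_2/a\ge0$. Since $0\le\dot y_1\le\kappa b$ and $0\le w'\le S_0$,
$$
\dot\zeta=w'(y)(\dot y_1+a\zeta)-a\zeta\le\kappa b-aI_0\zeta .
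$$
As $\zeta(0)=I_0$, this gives
$$
0\le\zeta(t)\le I_0e^{-aI_0t}+\frac{\kappa b}{aI_0}. \tag{17}
$$

Let $\Gamma(y)=y-w(y)$. Then $\Gamma'=w\ge I_0$, so $\Gamma:[0,\infty)\to[-I_0,\infty)$ has a Lipschitz inverse. Moreover $y=\Gamma^{-1}(y_1-\zeta)$, and $\Psi\circ\Gamma^{-1}$ has Lipschitz constant at most $\Lambda=\kappa b^2/I_0$. Let $Y$ solve $\dot Y=\Psi(\Gamma^{-1}(Y))$ with $Y(0)=0$. Gronwall's inequality yields
$$
|y_1(t)-Y(t)|\le e^{\Lambda t}\Big(\Lambda\int_0^t\zeta(s)\,ds+\frac{\kappa bt^2}{2a}\Big).
$$
Together with (17), this shows that $y\to\hat y:=\Gamma^{-1}(Y)$ uniformly on compact subsets of $(0,\infty)$.

The limit solves $\dot{\hat y}=\Psi(\hat y)/w(\hat y)$ and starts at $y_*=\Gamma^{-1}(0)$, where $y_*=w(y_*)<1\le F$. By (16), its speed is at least $\kappa/4$, and it reaches $F$ at a time in $[(F-y_*)/(\kappa b^2),\,4F/\kappa]$. Therefore the hitting times converge:
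$$
\tau\ \longrightarrow\ \int_{y_*}^F\frac{w(y)}{\Psi(y)}\,dy\qquad(a\to\infty). \tag{18}
$$

Now let $I_0\to0$. Then $y_*\to0$, because $0$ is the only root of $y=1-e^{-y}$. The integrand in (18) is at most $4/\kappa$, and it converges to $(1-e^{-y})/\psi_m(y)$ uniformly on compact subsets of $(0,F]$. So the right-hand side of (18) converges to the first term of $\Pi_0(m)$.

We can thus choose $I_0$ small and then $a$ large, so that $|\Pi(\mu_1)-\Pi_0(r\mu_1)|<\rho/6$ for every $\mu_1$. Then $\Pi$ is finite, and by (15) each of its minimizers has at least $k$ support points. Lemma 2 completes the proof. □
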